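\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\IC}{\mathcal{IC}}
\newcommand{\ICs}{\mathcal{IC}^{\mathrm{sc}}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}

\begin{document}
\title{On the High-Probability Complexity of Oblivious\\ First-Order Algorithms for Quadratic Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arjevani and Shamir showed that \emph{oblivious} first-order algorithms, whose linear update rules are chosen before the objective is seen, need $\tilde\Omega(\sqrt\kappa\ln(1/\epsilon))$ iterations in every dimension, where $\kappa$ is the condition number. For randomized algorithms, their bound concerns the expected iterate. We determine how much of it survives if the output need only be within distance $\epsilon$ of the minimizer with probability $s=1-\delta$. On $d$-dimensional quadratics, for $\delta\le1/2$, $\kappa\ge2$ and $\epsilon\le\frac1{16}\min\{d,\lceil\ln\kappa\rceil\}^{-3}$, the complexity is $\kappa^{1/2-\Theta(\delta/d)}\ln(1/\epsilon)$, up to absolute constants. The lower bound allows arbitrarily dependent random matrix coefficients and any number of stored points. The upper bound is attained by gradient descent with random step sizes. Thus, for constant $\delta$, the accelerated lower bound holds on quadratics exactly when $d=\Omega(\ln\kappa)$, whereas the oracle model requires $d=\Omega(\sqrt\kappa)$. For fixed $d$ and $s$ and small $\epsilon$, we further show that the optimal exponent of $\kappa$ with scalar coefficients is exactly $s^{1/d}/2$, and that matrix coefficients do strictly better when $s$ is small and $d\ge1/s$.
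\end{abstract}

\section{Introduction}

Lower complexity bounds tell us when to stop looking for a faster optimization method. Their basic test case is the problem
\[
\min_{\bx\in\reals^d}f(\bx),
\]
where $f$ is $L$-smooth and $\mu$-strongly convex, with condition number $\kappa=L/\mu$. Accelerated gradient descent solves it to accuracy $\epsilon$ in $\tilde O(\sqrt\kappa\ln(1/\epsilon))$ iterations \cite{Nes}.

In the oracle model this rate is optimal already on quadratics. For deterministic algorithms the result is due to Nemirovsky and Yudin \cite{NY}. Randomized algorithms that succeed with constant probability were treated in \cite{Sim,BHSW}, and the sharp bound $\Omega(\sqrt\kappa\ln(1/\epsilon))$ for them was recently proved by Derezi\'nski, Epperly and Meyer \cite{DEM}. Such a bound needs $d=\Omega(\sqrt\kappa)$, since $d+1$ gradients determine the minimizer of a quadratic.

Arjevani and Shamir \cite{AS} removed the dependence on $d$ by restricting the algorithm. An \emph{oblivious $p$-CLI} (canonical linear iterative algorithm) stores $p$ points and replaces them by linear combinations of these points and their gradients. The coefficients may be matrices, but they depend on $f$ only through $\mu$ and $L$. For this class, quadratics of any dimension force
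\begin{equation}\label{eq:AS}
\tilde\Omega\bigl(\sqrt\kappa\ln(1/\epsilon)\bigr)
\end{equation}
iterations. For randomized algorithms, however, (\ref{eq:AS}) is a statement about the expected iterate, and the follow-up work \cite{AS2} also measures error in expectation. This leaves two difficulties.
\begin{itemize}
\item An expectation may be dominated by rare runs with enormous error. The Chebyshev argument behind (\ref{eq:AS}) tests a $k$-iteration algorithm on $k+1$ functions, so it yields a failure probability of only $1/(k+1)$.
\item The usual way of boosting confidence is unavailable, because choosing the best of several runs is not a linear operation.
\end{itemize}

We therefore ask whether (\ref{eq:AS}) can be strengthened to cover algorithms that succeed, say, $99\%$ of the time. On quadratics the answer is negative in every fixed dimension, and positive once $d$ is of order $\ln\kappa$. Our contributions are as follows. All of them assume $\kappa\ge2$, and the lower bounds assume that $\epsilon$ is at most a fixed polynomial in $s/d$, where $s$ is the success probability.
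\begin{itemize}
\item In Section \ref{sec:lower}, we prove a lower bound in probability for all randomized oblivious $p$-CLIs. For constant $s$ it reads $\Omega(\kappa^{1/2-O(1/d)}\ln(1/\epsilon))$. To our knowledge, this is the first accelerated lower bound that holds with constant probability in dimension $O(\ln\kappa)$.
\item In Section \ref{sec:threshold}, we match it on quadratics by gradient descent with random step sizes. For failure probability $\delta\le1/2$, the exponent of $\kappa$ is $1/2-\Theta(\delta/d)$.
\item In Section \ref{sec:scalar}, we find the exact exponent for scalar coefficients on quadratics, namely $s^{1/d}/2$.
\item In Section \ref{sec:matrix}, we show that matrix coefficients beat this exponent when $s$ is small and $d\ge1/s$. For them we determine the distance of the exponent from $1/2$ up to a factor $O(\ln(2/s))$.
\end{itemize}

\section{Framework}

\subsection{Definitions}

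Rescaling $f$, we take $\mu=1$ and $L=\kappa\ge2$, and we write $T=\ln\kappa$. The letters $c,C$ denote positive absolute constants, which may change between occurrences, and $|E|$ is the Lebesgue measure of $E$. Our problem class consists of the functions
\begin{equation}\label{eq:class}
f(\bx)=\tfrac12(\bx-\bx^*)^\top Q(\bx-\bx^*),\qquad I\preceq Q\preceq\kappa I,\quad\norm{\bx^*}\le1,
\end{equation}
with $Q\in\reals^{d\times d}$ symmetric.

\begin{definition}[Randomized oblivious $p$-CLI]
Such an algorithm draws matrices $A^{(k)}_{ij},B^{(k)}_{ij}\in\reals^{d\times d}$ from an arbitrary joint distribution that does not depend on $f$. It starts from $\bx^{(0)}_1=\dots=\bx^{(0)}_p=0$ and iterates
\[
\bx_i^{(k+1)}=\sum_{j=1}^p\Bigl(A_{ij}^{(k)}\nabla f(\bx_j^{(k)})+B_{ij}^{(k)}\bx_j^{(k)}\Bigr),\qquad i=1,\dots,p.
\]
Its output after $k$ iterations is $\bx_p^{(k)}$.
\end{definition}

\begin{definition}[Iteration complexity in probability]
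For $s\in(0,1)$, let $\IC_s=\IC_s(d,\kappa,\epsilon)$ be the least $k$ for which some randomized oblivious $p$-CLI satisfies
\[
\Pr\bigl(\|\bx_p^{(k)}-\bx^*\|\le\epsilon\bigr)\ge s
\]
for every $f$ in (\ref{eq:class}). Both $p$ and the distribution of the coefficients may depend on $d,\kappa,\epsilon,s$.
\end{definition}

The complexity $\IC_s$ is nondecreasing in $d$. Indeed, an algorithm for a larger dimension can be run on $\operatorname{diag}(Q,I)$ and $(\bx^*,0)$. The gradient in the added coordinates is a known linear map, so these coordinates can be simulated using additional stored points.

\subsection{Types of Coefficients and Scope}

We distinguish two types of algorithms.
\begin{description}
\item[Matrix coefficients.] This is the general case. It covers, for example, random preconditioners and randomized coordinate methods with preset step sizes.
\item[Scalar coefficients.] Here every coefficient is a multiple of $I$, as in gradient descent and momentum methods. We denote the corresponding complexity by $\ICs_s$, so that $\IC_s\le\ICs_s$.
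\end{description}
Line searches, stopping tests and selection of the best iterate are not oblivious and lie outside our scope. Our lower bounds extend at once to all smooth and strongly convex functions. Our upper bounds concern quadratics, apart from a non-uniform extension in Corollary \ref{cor:ext}.

The first half of the next lemma is the polynomial reduction of \cite{AS,AS2}.

\begin{lemma}\label{lem:rep}
Fix the coefficients of a $p$-CLI and let $k\ge1$. On the class (\ref{eq:class}),
\[
\bx^*-\bx_p^{(k)}=M(Q)\bx^*,\qquad M(Q)=I-S(Q)Q,
\]
where the entries of $S$ are polynomials of total degree at most $k-1$ in the entries of $Q$. For scalar coefficients, $M(Q)=r(Q)$ for a univariate polynomial $r$ with $r(0)=1$ and $\deg r\le k$. Conversely, every such $S$ is realized in $k$ iterations with matrix coefficients, with $p$ depending only on $d$ and $k$.
\end{lemma}
\begin{proof}
We have $\bx_i^{(k)}=S_i^{(k)}Q\bx^*$, where $S_i^{(0)}=0$ and $S_i^{(k+1)}=\sum_j[(A_{ij}^{(k)}Q+B_{ij}^{(k)})S_j^{(k)}-A_{ij}^{(k)}]$. This proves the first two claims.

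For the converse, keep one point at $0$, so that $\nabla f(0)=-Q\bx^*$ is always available. For a scalar $y$,
\[
\be_l\be_a^\top\bigl(\nabla f(y\be_b)-\nabla f(0)\bigr)=Q_{ab}\,y\,\be_l .
\]
By induction, iteration $j$ can therefore produce all vectors $g(Q)(Q\bx^*)_b\,\be_l$ with $g$ a monomial of degree at most $j-1$. In iteration $k$, take the required linear combination of these updates.
\end{proof}

\section{Lower Bounds in Probability for Oblivious \texorpdfstring{$p$}{p}-CLIs}\label{sec:lower}

Our main result limits what can be gained by allowing failure.

\begin{theorem}\label{thm:lower}
Let $d\ge1$, $\kappa\ge2$, $s\in(0,1)$ and $0<\epsilon\le s^2/(4d^3)$. Then
\[
\IC_s\ \ge\ (s/2)^C\,\kappa^{\frac12-C\frac{(1-s)\ln(2/s)}{sd}}\,\ln(1/\epsilon).
\]
\end{theorem}

Three features of the theorem deserve mention.
\begin{itemize}
\item It assumes nothing about the size of the error on unsuccessful runs.
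\item It holds for every $p$, although an iteration with $p>d$ may query enough gradients to determine $f$.
\item For fixed $s$ and $d=\lceil\ln\kappa\rceil$ it gives $\Omega(\sqrt\kappa\ln(1/\epsilon))$, with no logarithmic loss.
\end{itemize}

The proof is in Appendix \ref{app:lower}. For $Q=\operatorname{diag}(\eta_1,\dots,\eta_d)$, the polynomial $\norm{M(Q)}_F^2$ is at least $1$ whenever some $\eta_i$ vanishes, and it must be small with probability comparable to $s$. The theorem thus reduces to the following inequality.

\begin{proposition}\label{prop:poly}
For $d\ge1$, $\kappa\ge2$ and $\sigma\in(0,1)$ there is a probability measure $\nu$ on $[1,\kappa]^d$ with the following property. Let $\lambda>0$, and let $R$ be a real polynomial of total degree at most $n$ with $|R|\ge e^\lambda$ on all coordinate hyperplanes of $\reals^d$. If $\nu(|R|\le1)\ge\sigma$, then
\[
n\ \ge\ (\sigma/2)^C\,\kappa^{\frac12-C\frac{(1-\sigma)\ln(2/\sigma)}{\sigma d}}\,\lambda .
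\]
\end{proposition}

Here is the idea. Write $\eta_i=e^{t_i}$ and $V=\ln|R|$, and move one coordinate $t_i$ from $0$ to $T$. A smoothed version of $V$ starts above $\lambda$ and never decreases. It grows like $e^{t_i/2}$, except while $V$ itself is comparable to it. The degree limits this growth, so if $n$ is much smaller than $\lambda e^{(T-\Gamma)/2}$, the growth must stall for a total time of about $\Gamma$. During the stalls, the \emph{value} of $R$ locates $t_i$: it lies in a window of length about $\Gamma$ that starts at $2\ln(V/\lambda)$. This window is the same for all coordinates. Hence, if the $t_i$ are well spread, one point can account for a stall in only about $\Gamma d/T$ directions. A double count then shows that stalls, where $|R|>1$, occur at most points as soon as $\Gamma$ and $\Gamma d/T$ are large.

The univariate starting point is classical. Growth by the factor $e^{|E|/2}$ across a set of logarithmic measure $|E|$ on which a function is small is Beurling's minimum modulus estimate \cite{Beu}. Weighted averages like the one we use are familiar from the same theory \cite{Kje}. We prove the version we need in Lemmas \ref{lem:J} and \ref{lem:beurling}. The new steps are locating the stalls from the value of $R$ (Lemma \ref{lem:cross}) and the double count. The latter uses a prior that we analyze by a shrinking argument, in the spirit of Blum and Kalai's analysis of universal portfolios \cite{BK}.

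\section{Failure Probability in Oblivious Optimization}

\subsection{Logarithmic Dimension Is Necessary}\label{sec:threshold}

Known gaps in the spectrum allow rates faster than $\sqrt\kappa$ \cite{Gou,Kel}. In particular, Kelner et al.\ \cite{Kel} obtain complexities that scale, up to logarithmic factors, as the product of the square roots of the condition numbers of the spectral clusters. Our Lemma \ref{lem:gaps} is a bound of this kind.

An oblivious algorithm knows of no gap, but it can guess one. If $[\mu,L]$ is cut into $d/\delta$ blocks of equal logarithmic length, a random block contains no eigenvalue with probability at least $1-\delta$.

\begin{theorem}\label{thm:gd}
For $d\ge1$, $\kappa\ge2$, $\delta\in(0,1)$ and $\epsilon\le1/2$,
\[
\ICs_{1-\delta}\le C\kappa^{\frac12-\frac{\delta}{8d}}\ln(1/\epsilon).
\]
The bound is attained by gradient descent with random positive step sizes.
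\end{theorem}

The proof is in Appendix \ref{app:scalar}. There is no conflict with (\ref{eq:AS}), since a wrong guess can produce a huge error. Nor is there a conflict with the optimality of the accelerated rate among i.i.d.\ step sizes \cite{Kal,AP}, since all our steps share one guess.

Applying Theorem \ref{thm:lower} in dimension $\min\{d,\lceil\ln\kappa\rceil\}$ and using monotonicity in $d$, we obtain matching bounds.

\begin{corollary}\label{cor:main}
For $d\ge1$, $\kappa\ge2$, $0<\delta\le1/2$ and $\epsilon\le\frac1{16}\min\{d,\lceil\ln\kappa\rceil\}^{-3}$,
\[
c\,\kappa^{\frac12-\frac{C\delta}{d}}\ln(1/\epsilon)\ \le\ \IC_{1-\delta}\ \le\ C\kappa^{\frac12-\frac{\delta}{8d}}\ln(1/\epsilon).
\]
In this range, $\IC_{1-\delta}=\Omega(\sqrt\kappa\ln(1/\epsilon))$ if and only if $d=\Omega(\delta\ln\kappa)$.
\end{corollary}

For instance, in dimension one the accelerated lower bound tolerates a failure probability of order $1/\ln\kappa$, and no larger order.

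\subsection{The Exact Exponent for Scalar Coefficients}\label{sec:scalar}

Guessing many gaps is better than guessing one, and for scalar coefficients it gives the optimal exponent.

\begin{theorem}\label{thm:scalar}
Let $d\ge1$, $\kappa\ge2$, $s\in(0,1)$ and $\epsilon\le1/(2d)$, and put $\theta=s^{1/d}$. Then
\[
c\,\theta\,\kappa^{\theta/2}\ln(1/\epsilon)\ \le\ \ICs_s\ \le\ e^{C\sqrt{dT\ln(2+T)}}\,\kappa^{\theta/2}\ln(1/\epsilon).
\]
The upper bound is attained by gradient descent with random positive step sizes. In particular, for fixed $d$ and $s$,
\[
\ICs_s=\kappa^{s^{1/d}/2+o(1)}\ln(1/\epsilon)\qquad(\kappa\to\infty).
\]
\end{theorem}

When $d=1$ all coefficients are scalar, so the exponent for all oblivious $p$-CLIs is $s/2$. The theorem and the following consequences are proved in Appendix \ref{app:scalar}.

\begin{corollary}\label{cor:ext}
Fix $d$ and $s\in(0,1)$.
\begin{enumerate}
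\item Consider quadratics with $0\preceq Q\preceq LI$ and $\norm{\bx^*}\le1$. With scalar coefficients, the optimal number of iterations for reaching $f-\min f\le\epsilon$ with probability at least $s$ is $(L/\epsilon)^{s^{1/d}/2+o(1)}$ as $L/\epsilon\to\infty$.
\item Up to absolute factors, the upper bounds of Theorems \ref{thm:gd} and \ref{thm:scalar} hold for every $L$-smooth, $\mu$-strongly convex $f$ that is twice differentiable at its minimizer, once $\epsilon$ is below a threshold depending on $f$. The step sizes do not depend on $f$.
\end{enumerate}
\end{corollary}

\subsection{Matrix Coefficients Help at Low Success Probability}\label{sec:matrix}

With scalar coefficients, the exponent falls short of $1/2$ by at most $\ln(1/s)/(2d)$. Theorem \ref{thm:lower} leaves room for a much larger saving, of order $1/(sd)$, and this saving can be achieved. Matrix coefficients can evaluate determinants, which lets the algorithm replace $d$ guesses about eigenvalues by one guess about a product.

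\begin{theorem}\label{thm:matrix}
For $d\ge1$, $\kappa\ge2$, $s\in(0,1)$ and $\epsilon\le1/2$,
\[
\IC_s\le Cd\,\kappa^{\frac12-c\min\{1,\frac{1-s}{sd}\}}\ln(1/\epsilon).
\]
\end{theorem}

The construction, given in Appendix \ref{app:matrix}, uses a very large $p$ and is not meant to be practical. It shows that the saving in the exponent of Theorem \ref{thm:lower} has the right order, up to a factor $O(\ln(2/s))$, whenever $(1-s)/(sd)\le1$. It also shows that Theorem \ref{thm:scalar} fails for matrix coefficients when $s$ is below an absolute constant and $d\ge1/s$.

\section{Summary}

On quadratics, the dimension-independent lower bound for oblivious algorithms relies on measuring error in expectation. With failure probability $\delta\le1/2$ and small $\epsilon$, the correct exponent of $\kappa$ is $1/2-\Theta(\delta/d)$. For constant $\delta$, logarithmic dimension is therefore necessary and sufficient to recover the accelerated bound.

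Two questions remain open. We do not know the exact exponent for matrix coefficients when $d\ge2$. We also do not settle whether a bounded number of stored points can beat $\sqrt\kappa$, in fixed dimension and with high probability, uniformly over all smooth and strongly convex functions.

\appendix
\section{Proofs}

Lemmas \ref{lem:J}--\ref{lem:gaps}, used below, are stated and proved in Appendix \ref{app:lemmas}.

\subsection{Proofs of Proposition \ref{prop:poly} and Theorem \ref{thm:lower}}\label{app:lower}

\begin{proof}[Proof of Proposition \ref{prop:poly}]
Put
\[
q=\lceil\log_4(8\pi/\sigma)\rceil,\qquad\Gamma=4\ln\frac8\sigma+\frac{8\pi q(1-\sigma)}{\sigma d}\,T .
\]
Then $\Gamma\ge4$ and $q\le C\ln(2/\sigma)$. It suffices to prove
\begin{equation}\label{eq:goal}
n\ge\frac{\sigma\lambda}{90}\,e^{T/2-\Gamma}.
\end{equation}

If $\Gamma>T$, let $\nu$ be the law of $(e^t,\dots,e^t)$ with $t$ uniform on $[0,T]$. Lemma \ref{lem:beurling}, applied to $x\mapsto R(x,\dots,x)$, gives $n\ge\lambda\min\{1,\sigma T\}/60\ge\sigma\lambda/90$. This implies (\ref{eq:goal}).

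Now assume $\Gamma\le T$. Lemma \ref{lem:kernel} provides $m$ and $\varphi\in\cD_m$ with
\begin{equation}\label{eq:choice}
m\le\frac{2\pi qT}{\Gamma}<\frac{\sigma d}{4(1-\sigma)},\qquad\int_0^\Gamma\varphi\ge1-\frac\sigma4 .
\end{equation}
Let $\nu_d,\nu_{d-1}$ be the densities of Lemma \ref{lem:prior} for this $m$, and let $\nu$ be the law of $(e^{t_1},\dots,e^{t_d})$ when $\bt$ has density $\nu_d$. Write $V(\bt)=\ln|R(e^{t_1},\dots,e^{t_d})|$. Let $\Lambda$ and $h$ be as in Lemma \ref{lem:cross}, and set
\[
\beta=1-\frac\sigma4-\frac{20n(\Gamma+1)}{\Lambda}.
\]

Fix $i$ and the other coordinates $\bt_{-i}$. As a polynomial in its $i$th variable, $R$ has degree at most $n$ and modulus at least $e^\lambda$ at $0$. By Lemma \ref{lem:cross},
\[
\int_{\{t_i\in[0,T]:\,V(\bt)>0\}}\varphi\bigl(t_i-h(V(\bt))\bigr)\,dt_i\ge\beta .
\]
Multiply by $\nu_{d-1}(\bt_{-i})$, integrate over $[0,T]^{d-1}$ and sum over $i$:
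\[
d\beta\le\int_{\{\bt\in[0,T]^d:\,V(\bt)>0\}}\ \sum_{i=1}^d\varphi\bigl(t_i-h(V(\bt))\bigr)\,\nu_{d-1}(\bt_{-i})\,d\bt .
\]
For each fixed $\bt$, the shift $h(V(\bt))$ is common to all $d$ terms, and the shifted function $\varphi(\cdot-h(V(\bt)))$ belongs to $\cD_m$. By Lemma \ref{lem:prior}, the integrand is at most $(d+2m)\nu_d(\bt)$. Using (\ref{eq:choice}), we get
\[
\beta\le\Bigl(1+\frac{2m}d\Bigr)\nu(|R|>1)\le\Bigl(1+\frac{2m}d\Bigr)(1-\sigma)\le1-\frac\sigma2 .
\]
Hence $n\ge\sigma\Lambda/(80(\Gamma+1))$. Since $\Lambda=\lambda e^{(T-\Gamma)/2}$ and $\Gamma+1\le e^{\Gamma/2}$, this gives (\ref{eq:goal}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Suppose an algorithm succeeds in $k$ iterations with probability at least $s$ on every instance. Then $k\ge1$, as $\epsilon<1$. Let $\nu$ be the measure of Proposition \ref{prop:poly} for $\sigma=s/(2-s)$. Draw $Q=\operatorname{diag}(\eta)$ with $\eta\sim\nu$, and independently draw $\bx^*$ uniformly from $[-d^{-1/2},d^{-1/2}]^d$. By averaging, some realization of the coefficients succeeds with probability at least $s$ over $(\eta,\bx^*)$. Fix it, let $M$ be as in Lemma \ref{lem:rep}, and define
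\[
R(\eta)=\norm{M(\operatorname{diag}(\eta))}_F^2/\epsilon .
\]
This polynomial has degree at most $2k$. If $\eta_i=0$, the $i$th column of $M=I-SQ$ is $\be_i$, so $R\ge1/\epsilon$.

If $R(\eta)>1$, some entry satisfies $|M_{ab}|>\sqrt\epsilon/d$. Given the other coordinates of $\bx^*$, the condition $|(M\bx^*)_a|\le\epsilon$ then confines $x^*_b$ to an interval of length at most $2d\sqrt\epsilon$. The success probability given $\eta$ is therefore at most $d^{3/2}\sqrt\epsilon\le s/2$. It follows that
\[
1-s\ge(1-s/2)\,\nu(R>1),
\]
that is, $\nu(R\le1)\ge\sigma$. Apply Proposition \ref{prop:poly} with $n=2k$ and $\lambda=\ln(1/\epsilon)$, and note that $\sigma\ge s/2$ and $(1-\sigma)/\sigma=2(1-s)/s$.
\end{proof}

The same proof covers nonzero initial points chosen independently of $f$. They add to the error a vector that does not depend on $\bx^*$, which only shifts the interval containing $x^*_b$.

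\subsection{Proofs of Theorems \ref{thm:gd} and \ref{thm:scalar} and Corollary \ref{cor:ext}}\label{app:scalar}

Let $r(x)=\prod_j(1-x/z_j)$ with all $z_j>0$. One \emph{cycle} of gradient descent with step sizes $1/z_j$ multiplies the error by $r(Q)$. If $|r|\le1/2$ on the spectrum of $Q$, then $\lceil\log_2(1/\epsilon)\rceil$ cycles give accuracy $\epsilon$. Shorter runs can be padded with steps of size $1/L$, which do not increase the error. For the upper bounds it thus suffices to construct a suitable random $r$.

\begin{proof}[Proof of Theorem \ref{thm:gd}]
Cut $[0,T]$ into $N=\lceil d/\delta\rceil$ blocks of length $w=T/N\ge\delta T/(2d)$, and delete the interior of a uniformly random block. With probability at least $1-d/N\ge1-\delta$, the logarithms of all eigenvalues lie in what remains. Its image under $t\mapsto e^t$ consists of two intervals, one of which may be a point. For these, Lemma \ref{lem:gaps} gives $r$ with
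\[
\deg r\le144(1+w)e^{(T-w)/2}\le Ce^{T/2-w/4}\le C\kappa^{1/2-\delta/(8d)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:scalar}]
\emph{Lower bound.} Let $t_1,\dots,t_d$ be independent and uniform on $[0,T]$. Take $Q=\operatorname{diag}(e^{t_1},\dots,e^{t_d})$ and $\bx^*=d^{-1/2}(1,\dots,1)^\top$. Fix a realization of a $k$-iteration algorithm that succeeds with probability at least $s$ over $\bt$, and let $r$ be its polynomial from Lemma \ref{lem:rep}. Success requires every $t_i$ to lie in
\[
E=\{t\in[0,T]:|r(e^t)|\le\epsilon\sqrt d\}.
\]
Thus $(|E|/T)^d\ge s$, so $|E|\ge\theta T$. Apply Lemma \ref{lem:beurling} to $r/(\epsilon\sqrt d)$, with $\lambda=\ln(1/(\epsilon\sqrt d))\ge\frac12\ln(1/\epsilon)$. Since $T\ge\ln2$, we get $k\ge c\theta\kappa^{\theta/2}\ln(1/\epsilon)$.

\emph{Upper bound.} Cut $[0,T]$ into $N$ equal closed blocks, and keep a uniformly random set of $N'=\min\{N,\lceil\theta N\rceil+d-1\}$ of them. The logarithms of the eigenvalues are covered by at most $d$ blocks. If $N'=N$, these are all kept. Otherwise they are all kept with probability at least
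\[
\prod_{i=0}^{d-1}\frac{N'-i}{N-i}\ge\theta^d=s.
\]
Put $H=\ln(12(1+T))$. For the images of the kept blocks, Lemma \ref{lem:gaps} gives
\[
\deg r\le e^{NH+N'T/(2N)}\le\kappa^{\theta/2}e^{NH+dT/(2N)}.
\]
Choose $N=\lceil\sqrt{dT/H}\rceil$. As $H\le CT$, the last exponent is at most $C\sqrt{dT\ln(2+T)}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ext}]
For the lower bound in part 1, restrict to $Q\succeq\mu I$ with $\mu=8d^2\epsilon$. Then $f-\min f\le\epsilon$ implies distance at most $1/(2d)$, and Theorem \ref{thm:scalar} applies with $\kappa=L/(8d^2\epsilon)$.

For the upper bound, use the random polynomial of Theorem \ref{thm:scalar} for the interval $[\epsilon,L]$. By Lemma \ref{lem:gaps}, $|r|\le1$ on $[0,\epsilon]$, so eigenvalues in this range contribute at most $\epsilon/2$ to $f-\min f$. With probability at least $s$, the other eigenvalues contribute at most $4^{-j}L/2$ after $j$ cycles. Take $j=\lceil\log_4(L/\epsilon)\rceil$.

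For part 2, note that a cycle is a map that fixes $\bx^*$ and has derivative $r(\nabla^2f(\bx^*))$ there. With probability at least $s$, this derivative has norm at most $1/2$. There are finitely many possible polynomials $r$. Hence there is a ball around $\bx^*$, of radius at most $1$, in which every such cycle reduces the distance to $\bx^*$ by a factor of $2/3$. Run $\lceil\sqrt{\ln(1/\epsilon)}\,\rceil$ steps of size $1/L$, followed by $\lceil\log_{3/2}(1/\epsilon)\rceil$ cycles. For small enough $\epsilon$, the first phase ends in the ball and the second reaches accuracy $\epsilon$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:matrix}}\label{app:matrix}

For $s>1/4$ the claim follows from Theorem \ref{thm:gd}. Let $s\le1/4$ and put
\[
w=\frac{T}{1400}\min\Bigl\{1,\frac1{sd}\Bigr\}.
\]
We construct a random polynomial matrix $M=I-S(Q)Q$, with $\deg S\le Cd\sqrt\kappa\,e^{-w/4}$, such that $\Pr(\norm M\le1/2)\ge s$ for every admissible $Q$. Powers of $M$ have the same form, so applying Lemma \ref{lem:rep} to $M^{\lceil\log_2(1/\epsilon)\rceil}$ then proves the theorem.

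We use the polynomials $P_{a,b}$ of Lemma \ref{lem:fejer}. If $w<1$, take $M=P_{1,\kappa}(Q)$. Assume from now on that $w\ge1$.

\paragraph{A matrix with a small determinant.}
Let $K=e^w$, draw $\tau$ uniformly from $[w,T]$, and put
\[
u=e^\tau,\qquad A=I-P_{u,\kappa}(Q),\qquad W=I+KA(I-A).
\]
Let $\alpha_i$ be the eigenvalue of $A$ corresponding to the eigenvalue $e^{t_i}$ of $Q$. Lemma \ref{lem:fejer} gives
\[
\frac1{5u}\le\alpha_i\le1,\qquad\alpha_i(1-\alpha_i)\le18e^{-|t_i-\tau|}.
\]
In particular $W\succeq I$. Splitting the following integral at $|x|=w+3$, we obtain
\[
\bE\ln\det W\le\frac{d}{T-w}\int_\reals\ln\bigl(1+18e^{w-|x|}\bigr)\,dx\le\frac{2d}T\bigl(2(w+3)(w+4)+2\bigr)\le\frac{84dw^2}T .
\]
By Markov's inequality, $\Pr(\ln\det W>w/(8s))\le672\,sdw/T\le1/2$.

\paragraph{Guessing the determinant.}
Let $N=\lfloor1/(2s)\rfloor\ge1/(4s)$, and independently draw $j$ uniformly from $\{0,\dots,N-1\}$. Put $a=e^{jw/2}$ and $b=e^{(j+1)w/2}$. The $N$ possible intervals $[a,b]$ cover $[1,e^{w/(8s)}]$. Hence $\det W\in[a,b]$ with probability at least $1/(2N)\ge s$.

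Let $g(z)=(1-P_{a,b}(z))/z$, which is a polynomial, and define
\[
B=g(\det W)\,\operatorname{adj}(W)\,\bigl(I+K(I-A)\bigr)A .
\]
If $\det W\in[a,b]$, then $g(\det W)\operatorname{adj}(W)=\gamma W^{-1}$ for some $\gamma\in[1/2,1]$. In that case $B$ is symmetric, with eigenvalues
\[
\gamma\Bigl(1-\frac{1-\alpha_i}{1+K\alpha_i(1-\alpha_i)}\Bigr)\in\Bigl[\frac{K\alpha_i}{2(1+K\alpha_i)},1\Bigr]\subseteq\Bigl[\frac K{12u},1\Bigr],
\]
where we used $\alpha_i\ge1/(5u)$ and $K\le u$. So $M=P_{K/(12u),1}(B)$ satisfies $\norm M\le1/2$.

\paragraph{Counting the degree.}
The matrix $A$, and hence $B$, is a polynomial matrix times $Q$. Thus $M$ has the required form. The degree of $A$ is at most $D=3\sqrt{\kappa/u}$. The degrees of $\det W$ and $\operatorname{adj}(W)$ are at most $2dD$, and $\deg g+1\le3e^{w/4}$. So $B$ has degree at most $8dDe^{w/4}$, and
\[
\deg S\le3\sqrt{12u/K}\cdot8dDe^{w/4}\le Cd\sqrt\kappa\,e^{-w/4}.
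\]
This completes the proof.\hfill$\square$

\section{Technical Lemmas}\label{app:lemmas}

In the first three lemmas, $R$ is a univariate real polynomial of degree at most $n$ with $|R(0)|\ge e^\lambda$ for some $\lambda>0$, and
\[
v(t)=\ln|R(e^t)|,\qquad J(t)=\frac12\int_t^\infty e^{-(u-t)/2}v(u)\,du .
\]
The function $v$ is locally integrable, grows at most linearly at $+\infty$, and tends to $\ln|R(0)|$ at $-\infty$. Hence $J$ is locally absolutely continuous, tends to $\ln|R(0)|$ at $-\infty$, and satisfies
\begin{equation}\label{eq:ode}
J'=(J-v)/2\quad\text{almost everywhere.}
\end{equation}

\begin{lemma}\label{lem:J}
The function $J$ is nondecreasing, and $J\ge\max\{v,\lambda\}$. For every measurable $B\subseteq\reals$,
\[
\int_BJ'\le10n(|B|+1).
\]
\end{lemma}
\begin{proof}
The difference $J-v$ is additive over factors of $R$ and vanishes for constants. We claim that for a single factor $1-x/a$, with $a\in\mathbb C\setminus\{0\}$,
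\begin{equation}\label{eq:factor}
0\le\frac{J(t)-v(t)}2\le\pi+\ln\coth\frac{|t-\ln|a||}4 .
\end{equation}
Since $\int_\reals\ln\coth(|t|/4)\,dt=\pi^2<10$, the lemma follows from this claim and (\ref{eq:ode}).

First let $a\notin(0,\infty)$. Choose $\zeta$ with $\zeta^2=ae^{-t}$, so that $\zeta$ is not real. We have $v'(u)=\operatorname{Re}(1-ae^{-u})^{-1}$. Integrating by parts and substituting $\xi=e^{-(u-t)/2}$ gives
\[
\frac{J(t)-v(t)}2=\operatorname{Re}\int_0^1\frac{d\xi}{1-\zeta^2\xi^2}=\operatorname{Re}\frac{\ell}{2\zeta},\qquad\ell=\operatorname{Log}\frac{1+\zeta}{1-\zeta},
\]
with the principal logarithm. The real parts of $\ell$ and $\zeta$ have the same sign, and so do their imaginary parts. Thus $\operatorname{Re}(\ell\bar\zeta)\ge0$, which is the lower bound in (\ref{eq:factor}).

If $|\zeta|\le1/2$, the integral has modulus at most $4/3$. Otherwise its modulus is at most
\[
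|\ell|\le\pi+\ln\frac{1+|\zeta|}{|1-|\zeta||},
\]
which is the upper bound in (\ref{eq:factor}).

For $a>0$ and $e^t\ne a$, apply this to $ae^{i\vartheta}$ and let $\vartheta\to0$. Dominated convergence applies because $|1-x/a|\le|1-xe^{-i\vartheta}/a|\le1+x/a$ for $x>0$. At $e^t=a$, both the middle term and the upper bound in (\ref{eq:factor}) are $+\infty$.
\end{proof}

\begin{lemma}\label{lem:beurling}
If $v\le0$ on a bounded measurable set $E$, then $n\ge\frac{\lambda}{60}\min\{1,|E|\}\,e^{|E|/2}$.
\end{lemma}
\begin{proof}
By (\ref{eq:ode}) and Lemma \ref{lem:J}, $(\ln J)'\ge1/2$ almost everywhere on $E$, and $(\ln J)'\ge0$ elsewhere. So for almost every $t\in E$,
\[
J'(t)\ge\frac{J(t)}2\ge\frac\lambda2\exp\Bigl(\frac{|E\cap(-\infty,t]|}2\Bigr).
\]
Let $B$ be the rightmost part of $E$ of measure $b=\min\{1,|E|\}$. Then
\[
20n\ge\int_BJ'\ge\lambda e^{|E|/2}(1-e^{-b/2})\ge\lambda e^{|E|/2}\,b/3.\qedhere
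\]
\end{proof}

\begin{lemma}\label{lem:cross}
Let $0<\Gamma\le T$ and $\Lambda=\lambda e^{(T-\Gamma)/2}$, and put $h(z)=2\ln(\min\{z,\Lambda\}/\lambda)$ for $z>0$. Let $\varphi:\reals\to[0,1]$ be continuous, with $\varphi(x)e^{x/2}$ nondecreasing. Then
\[
\int_{\{t\in[0,T]:\,v(t)>0\}}\varphi\bigl(t-h(v(t))\bigr)\,dt\ \ge\ \int_0^\Gamma\varphi-\frac{20n(\Gamma+1)}\Lambda .
\]
\end{lemma}
\begin{proof}
On $[0,T]$ define
\[
y(t)=t-h(J(t)),\qquad\omega(t)=\frac{\max\{0,\min\{v(t),\Lambda\}\}}{\min\{J(t),\Lambda\}}\in[0,1].
\]
Since $J\ge\lambda$, the function $y$ is absolutely continuous and $0\le h(J)\le T-\Gamma$. Hence $y(0)\le0$ and $y(T)\ge\Gamma$.

Where $v>0$, we have $t-h(v)=y-2\ln\omega\ge y$. The assumption on $\varphi$ then gives $\varphi(t-h(v))\ge\omega\varphi(y)$. Where $v\le0$, we have $\omega=0$. Writing $\varphi_+=\varphi\cdot\mathbf 1_{(0,\infty)}$, we conclude that the integral to be bounded is at least $\int_0^T\omega\,\varphi_+(y)\,dt$.

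Next, $v\le J$ and (\ref{eq:ode}) give $\omega\ge v/J=1-2J'/J$ almost everywhere. Since $J$ is nondecreasing, $[0,T]$ splits into two intervals, possibly empty.
\begin{itemize}
\item Where $J<\Lambda$, we have $y'=1-2J'/J$, so $\omega\ge y'$.
\item Where $J\ge\Lambda$, we have $y(t)=t-(T-\Gamma)$, so $\omega\ge y'-2J'/\Lambda$. Here $\varphi_+(y)$ vanishes unless $t>T-\Gamma$.
\end{itemize}
Using $0\le\varphi_+\le1$, a change of variables and Lemma \ref{lem:J}, we obtain
\[
\int_0^T\omega\,\varphi_+(y)\,dt\ge\int_{y(0)}^{y(T)}\varphi_+-\frac2\Lambda\int_{T-\Gamma}^TJ'\ge\int_0^\Gamma\varphi-\frac{20n(\Gamma+1)}\Lambda .\qedhere
\]
\end{proof}

The next two lemmas supply the hard distribution. Let $\cD_m$ be the set of nonnegative $T$-periodic trigonometric polynomials of degree at most $m$ whose integral over a period is $1$. It is invariant under shifts of the argument. It is also a compact convex set with nonempty interior in an affine space of dimension $2m$.

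\begin{lemma}\label{lem:prior}
Let $\rho$ be uniformly distributed in $\cD_m$, and define probability densities on $[0,T]^j$ by $\nu_j(t_1,\dots,t_j)=\bE\prod_{i\le j}\rho(t_i)$, with $\nu_0=1$. For all $\psi\in\cD_m$ and $\bt\in[0,T]^d$,
\[
\sum_{i=1}^d\psi(t_i)\,\nu_{d-1}(\bt_{-i})\le(d+2m)\,\nu_d(\bt).
\]
\end{lemma}
\begin{proof}
For $a\in[0,1)$, the map $\rho\mapsto(1-a)\rho+a\psi$ sends $\cD_m$ injectively into itself and has Jacobian $(1-a)^{2m}$. Since $\prod_i\rho(t_i)\ge0$ on $\cD_m$,
\[
(1-a)^{2m}\,\bE\prod_{i=1}^d\bigl((1-a)\rho(t_i)+a\psi(t_i)\bigr)\le\nu_d(\bt).
\]
The left side is a polynomial in $a$, and equality holds at $a=0$. Its derivative at $0$ is therefore nonpositive, which is the claim.
\end{proof}

\begin{lemma}\label{lem:kernel}
Let $4\le\Gamma\le T$ and let $q\ge1$ be an integer. There are $m\le2\pi qT/\Gamma$ and $\varphi\in\cD_m$ such that $\varphi\le1$, the function $\varphi(x)e^{x/2}$ is nondecreasing on $\reals$, and
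\[
\int_0^\Gamma\varphi\ge1-\pi4^{-q}-e^{-\Gamma/4}.
\]
\end{lemma}
\begin{proof}
Let $\ell=\lceil2\pi T/\Gamma\rceil$, $m=q(\ell-1)$ and $a=T/(2\ell)$, so that $\pi a\le\Gamma/4$. Let $G\in\cD_m$ be the Jackson kernel proportional to $F^{2q}$, where
\[
F(x)=\frac{\sin(\pi\ell x/T)}{\ell\sin(\pi x/T)} .
\]
We have $|F(x)|\ge2/\pi$ for $|x|\le a$, and $|F(x)|\le a/|x|$ for $|x|\le T/2$. Hence the mass of $G$ in $\{\Gamma/4\le|x|\le T/2\}$ is at most
\[
\frac{2\int_{\pi a}^\infty(a/x)^{2q}\,dx}{2a(2/\pi)^{2q}}\le\pi4^{-q}.
\]

Define $\varphi(x)=\frac12\int_0^\infty e^{-u/2}G(x-\Gamma/4-u)\,du$. As an average of shifts of $G$, it lies in $\cD_m$. Summing over periods gives $\varphi\le\frac12(1-e^{-T/2})^{-1}\le1$. The function
\[
\varphi(x)e^{x/2}=\frac12\int_{-\infty}^xe^{z/2}G(z-\Gamma/4)\,dz
\]
is nondecreasing. Finally, keeping only $u\le\Gamma/2$ gives $\int_0^\Gamma\varphi\ge(1-e^{-\Gamma/4})\int_{-\Gamma/4}^{\Gamma/4}G$.
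\end{proof}

The last two lemmas serve the upper bounds. The first records properties of the Fej\'er kernel.

\begin{lemma}\label{lem:fejer}
Let $0<a\le b$ and $n=\lceil\sqrt{2b/a}\,\rceil$, so that $2\le n\le3\sqrt{b/a}$. There is a polynomial $P=P_{a,b}$ of degree $n-1$ with $P(0)=1$ such that, for $0<x\le b$,
\[
0\le P(x)\le\min\Bigl\{1,\frac a{2x}\Bigr\},\qquad\frac15\min\Bigl\{1,\frac xa\Bigr\}\le1-P(x)\le\frac{18x}a,
\]
and $|P(x)|\le\frac a{2x}(4x/b)^n$ for $x\ge b$.
\end{lemma}
\begin{proof}
With $\mathsf T_n$ the Chebyshev polynomial, set
\[
P(x)=\frac b{2n^2x}\bigl(1-\mathsf T_n(1-2x/b)\bigr).
\]
The bound for $x\ge b$ follows from $|\mathsf T_n(z)|\le(2|z|)^n$ for real $|z|\ge1$. For $x=b\sin^2\vartheta$ with $0<\vartheta\le\pi/2$,
\[
P(x)=\Bigl(\frac{\sin n\vartheta}{n\sin\vartheta}\Bigr)^2,\qquad1-P(x)=\frac2{n^2}\sum_{j,l=1}^n\sin^2((j-l)\vartheta).
\]
These identities give $P(0)=1$, the bounds on $P$, and $1-P\le2n^2\sin^2\vartheta\le18x/a$.

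If $n\vartheta\ge\pi/2$, then $n\sin\vartheta\ge n\sin(\pi/(2n))\ge\sqrt2$, so $1-P\ge1/2$. Otherwise, use $|\sin z|\ge2|z|/\pi$ for $|z|\le\pi/2$, together with $\sum_{j,l}(j-l)^2=n^2(n^2-1)/6\ge n^4/8$. This gives $1-P\ge n^2\vartheta^2/\pi^2\ge x/(5a)$.
\end{proof}

\begin{lemma}\label{lem:gaps}
Let $0<a_1\le b_1\le a_2\le\dots\le a_\ell\le b_\ell$. There is a polynomial $r$ with positive roots and $r(0)=1$ such that $|r|\le1$ on $[0,a_1]$, $|r|\le1/2$ on $\bigcup_j[a_j,b_j]$, and
\[
\deg r\le12^\ell\prod_{j=1}^\ell\sqrt{\frac{b_j}{a_j}}\ \prod_{j=2}^\ell\Bigl(1+\ln\frac{a_j}{b_{j-1}}\Bigr).
\]
\end{lemma}
\begin{proof}
Let $P_j=P_{a_j,b_j}$, with parameter $n_j$ as in Lemma \ref{lem:fejer}. Put $r_1=P_1$ and $D_1=n_1$, and for $j\ge2$ set
\[
m_j=D_{j-1}\lceil\log_2(8a_j/b_{j-1})\rceil,\qquad r_j=r_{j-1}P_j^{m_j},\qquad D_j=n_jm_j .
\]
We show by induction that $r_j$ obeys the required bounds on $[0,a_1]$ and on the first $j$ intervals, and that $|r_j(x)|\le(4x/b_j)^{D_j}$ for $x\ge b_j$. For $j=1$ this is Lemma \ref{lem:fejer}.

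For $j\ge2$, the earlier bounds persist because $0\le P_j\le1$ on $[0,b_j]$. For $x\ge a_j$,
\[
|r_{j-1}(x)|\Bigl(\frac{a_j}{2x}\Bigr)^{m_j}\le\Bigl(\frac{4a_j}{b_{j-1}}\Bigr)^{D_{j-1}}2^{-m_j}\Bigl(\frac{a_j}x\Bigr)^{m_j-D_{j-1}}\le\frac12 .
\]
With Lemma \ref{lem:fejer}, this gives both the bound on $[a_j,b_j]$ and the bound for $x\ge b_j$.

We have $2D_{j-1}\le D_j\le12\sqrt{b_j/a_j}\,(1+\ln(a_j/b_{j-1}))D_{j-1}$ and $D_1\le3\sqrt{b_1/a_1}$. The degree bound follows from $\deg r_\ell\le\sum_jD_j\le2D_\ell$. Finally, obtain $r$ from $r_\ell$ by replacing each factor $1-x/z$ with $1-x/|z|$. This does not increase the modulus on $[0,\infty)$.
\end{proof}

\end{document}
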